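# Sharp phase transitions for least squares with many monotone time-varying coefficients and Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares in the time-varying coefficient linear model when all $p$ coefficient functions are increasing and $p$ diverges with the sample size $n$. No sparsity is assumed. The covariate series are Gaussian, mutually independent and independent of the errors, and the true coefficients are smooth with slopes bounded away from zero. We find two sharp transitions. First, for serially independent covariates, all monotone least squares solutions are consistent at interior times if and only if $n2^{-p}\to\infty$. Second, bounding the fitted coefficients by $\log n$ moves the threshold to order $n^{2/3}$. We find its exact constant when covariates and errors are locally stationary linear processes. Below this threshold, all coefficients are uniformly consistent in the interior. If moreover $p\asymp n^{2/3}$, the empirical distribution of the rescaled errors across coefficients converges to Chernoff's law at most time points. Its scale solves an explicit spectral equation, which replaces the classical sandwich formula. When the threshold is exceeded at all times, the fit interpolates the data, and a given coefficient can be displaced within an explicit band and no farther. With persistent covariates and errors, adding covariates can reduce the error of a typical coefficient.

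## 1 Introduction

Isotonic regression is one of the few nonparametric methods that needs no bandwidth, and its large-sample behaviour is classical. The error at a point has order $n^{-1/3}$ and follows Chernoff's distribution (Brunk, 1970; Wright, 1981). The same holds for weakly dependent errors once the variance is replaced by the long-run variance (Anevski and Hössjer, 2006).

Monotonicity is also natural for relationships that strengthen over time. Motivated by climate data, Luo and Wu (2023) developed simultaneous inference for monotone coefficients in the model
$$y_i=\sum_{k=1}^p x_{ik}\,m_k(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$
Their theory for (1.1), like that of Zhou and Wu (2010), keeps $p$ fixed, and they leave diverging $p$ open. Work on high-dimensional varying coefficients has concentrated on sparse models (e.g., Klopp and Pensky, 2015; Chen and He, 2018; Bodelet et al., 2026). Sparsity is unavailable when every coefficient is strictly increasing.

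We ask how many coefficients the monotone constraint can support, and what becomes of cube-root asymptotics near that limit. We answer both questions for least squares, assuming mutually independent Gaussian covariate series, errors independent of them, and smooth coefficients with positive slopes.

The first answer is that, for serially independent covariates, plain monotone least squares breaks down at $p=\log_2 n+O(1)$. The fit is consistent between the first and the last observation whose covariates all have the same sign. Outside that range it interpolates the data and is unbounded.

A loose bound on the fitted coefficients removes this obstruction, and a second transition appears. For standard normal covariates, error variance $\sigma^2$ and common slope $m'$, it occurs at
$$p_c=\frac{(\sigma n/m')^{2/3}}{4\,\mathbb E\mathcal Z^2}\approx0.949\,(\sigma n/m')^{2/3}, \tag{1.2}$$
where $\mathcal Z$ has Chernoff's distribution. As $p/p_c$ rises from zero to one, the errors keep the Chernoff shape. The effective noise variance grows from $\sigma^2$ to $2\sigma^2$, while the residual variance falls to zero. Beyond $p_c$, least squares no longer identifies any single coefficient. We obtain the corresponding formulas, locally in time, for locally stationary covariates and errors. Table 1 compares these results with earlier work.

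**Table 1.** Comparison with the closest earlier results.

| Work | Setting | Conclusion |
|---|---|---|
| Luo and Wu (2023) | Model (1.1), fixed $p$, general dependence | Simultaneous bands with sandwich variance |
| Chen and He (2018) | Model (1.1), large $p$, sparse coefficients | Pointwise tests |
| Han (2023) | One convex constraint, design matrix with i.i.d. Gaussian entries | Exact asymptotic risk |
| This paper | Model (1.1), dense monotone coefficients, independent Gaussian covariate series | Sharp thresholds; Chernoff law with a new variance for $p\asymp n^{2/3}$ |

The picture parallels the variance inflation and existence thresholds of parametric regression in proportional dimension (El Karoui et al., 2013; Sur and Candès, 2019; Candès and Sur, 2020). The closest result is that of Han (2023), and for serially independent covariates our variance equation has the form of his fixed-point equation. His theory does not cover (1.1), whose $n\times np$ design matrix is block diagonal, with dependent rows.

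Our approach uses the bounded variation of monotone functions. This lets us treat the fit as constant on short blocks and exchange it with the temporal filter of the covariates. We then apply Gordon's (1985) inequality in the two-sided manner of Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). Versions for several independent blocks appear in Dhifallah and Lu (2021) and Akhtiamov et al. (2024). The comparison problem is solved by $p$ ordinary isotonic regressions. The constant in (1.2) comes from a relation between their risk and their number of jumps, whose Brownian form is due to Groeneboom (2011).

Section 2 fixes notation. Section 3 defines the estimator and gives the logarithmic threshold. Section 4 contains the main theorem, Section 5 gives examples, and Section 6 discusses limitations. The proofs follow in the supplement.

## 2 Notation

For a vector $v$, the Euclidean, $\ell_1$ and maximum norms are $|v|$, $|v|_1$ and $|v|_\infty$. Inequalities between vectors are coordinatewise. We write $x_i=(x_{ik})_{k\le p}$ and $m=(m_k)_{k\le p}$, and $m$ may depend on $n$. For a function of frequency, $\langle\phi\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}\phi(\lambda)\,d\lambda$.

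Let $\mathcal Z$ be the minimizer of $s\mapsto\mathbb W(s)+s^2$, where $\mathbb W$ is two-sided standard Brownian motion. Its law is symmetric and continuous, and $c_0=\mathbb E\mathcal Z^2\approx0.26356$ (Groeneboom and Wellner, 2001). The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 3 Monotone estimator via least squares

For $R\in(0,\infty]$, let $\Theta_R$ be the set of sequences $\theta_1\le\dots\le\theta_n$ in $\mathbb R^p$ with $\max_i|\theta_i|_\infty\le R$. A *solution over $\Theta_R$* is any
$$\hat\theta\in\arg\min_{\theta\in\Theta_R}\sum_{i=1}^n(y_i-x_i^\top\theta_i)^2 .$$
The possible fitted vectors form a polyhedron. Hence solutions exist, and the residuals $\hat r_i=y_i-x_i^\top\hat\theta_i$ are unique. The coefficients need not be unique, so we measure the error at time $t_i$ by
$$\mathrm{Err}_i(R)=\sup_{\hat\theta}|\hat\theta_i-m(t_i)|_\infty,$$
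where the supremum is over all solutions. Throughout, we assume the following for a constant $L$.

**(A1)** *For every $k$, $|m_k|\le L$, $L^{-1}\le m_k'\le L$, and $m_k'$ is $L$-Lipschitz on $[0,1]$.*

Call observation $i$ *one-signed* if all entries of $x_i$ have the same sign. Let $i_-$ and $i_+$ be the first and last such indices. If there is none, $[i_-,i_+]$ is empty.

**Theorem 3.1.** *Suppose (A1) holds, the $x_i$ are i.i.d. $N(0,I_p)$, and the errors are independent of the covariates with $\mathbb P(\max_i|e_i|\le\log n)\to1$.*

*(i) Almost surely, $\hat r_i=0$ and $\mathrm{Err}_i(\infty)=\infty$ for every $i\notin[i_-,i_+]$.*

*(ii) For every $\epsilon>0$, $\max\{\mathrm{Err}_i(\infty):i_-+\epsilon n\le i\le i_+-\epsilon n\}\to_p0$, where an empty maximum is zero.*

*(iii) Let $n2^{1-p}\to\kappa\in[0,\infty]$ and $t\in(0,1)$. Then $\mathrm{Err}_{\lceil nt\rceil}(\infty)$ converges in law to a variable that equals $0$ with probability $(1-e^{-\kappa t})(1-e^{-\kappa(1-t)})$ and equals $\infty$ otherwise.*

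**Remark 3.1.** Interior consistency therefore holds exactly when $n2^{-p}\to\infty$. The failure comes from solutions that become very large, which suggests imposing a loose bound. From now on $R=\log n$. This choice requires no knowledge of $L$.

## 4 Exact asymptotics for high-dimensional monotone coefficients

### 4.1 Assumptions of the regression model

The dimension enters through one function.

**(A2)** *For every $t\in[0,1]$, the following limit exists and lies in $(0,\infty)$:*
$$\mu(t)=\lim_{n\to\infty}\Big\{4c_0\,n^{-2/3}\sum_{k=1}^pm_k'(t)^{2/3}\Big\}^3 .$$

Together with (A1), this implies that $p\asymp n^{2/3}$, that $\mu$ is continuous, and that the convergence is uniform.

**Definition 4.1.** A sequence of real $n\times n$ matrices $T$ is *locally Toeplitz with symbol* $\phi(t,\lambda)=\sum_{j\in\mathbb Z}\phi_j(t)e^{\mathrm ij\lambda}$ if:

- the functions $\phi_j$ are continuous;
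- $|T_{ij}|\le C\chi^{|i-j|}$ for some $\chi<1$;
- $T_{i,i-j}\to\phi_j(t)$ whenever $j$ is fixed, $i/n\to t$ and $\min(i,n-i)\to\infty$.

**(B1)** *The covariate matrix is $(x_{ik})=A\mathbf G$, where $\mathbf G$ is $n\times p$ with i.i.d. $N(0,1)$ entries. The matrix $A$ is locally Toeplitz with symbol $\alpha$, and $|(A^{-1})_{ij}|\le C\chi^{|i-j|}$.*

**(B2)** *The error vector is $e=A_e\eta$. The $\eta_i$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one, and are independent of $\mathbf G$. The matrix $A_e$ is locally Toeplitz with symbol $\alpha_e$, and $\langle|\alpha_e(t,\cdot)|^2\rangle>0$ for all $t$.*

For example, time-varying AR(1) processes started at zero, with a continuous coefficient in $(-1,1)$, have such filters. The local spectra are $f=|\alpha|^2$ and $f_e=|\alpha_e|^2$. By Lemma A.5, $f$ is bounded away from zero. Define
$$\sigma^2(t)=\langle f_e/f\rangle,\qquad \mathcal U=\{t\in(0,1):\mu(t)<\sigma^2(t)\},\qquad \Delta(t)=\sqrt{\{\mu(t)-\sigma^2(t)\}_+}\,.$$
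Thus $\sigma^2$ is the local variance of the errors after applying the filter that whitens the covariates.

### 4.2 The effective noise level

Fix $t$. For $\nu\ge0$, put
$$q=\frac f{f+\nu},\qquad d=\langle q\rangle,\qquad \Psi_t(\nu)=\frac{d^2\,\langle q^2f_e/f\rangle}{2d-\langle q^2\rangle}.$$
The function $\Psi_t$ decreases strictly from $\sigma^2(t)$ to $0$. Indeed, $\langle q^2f_e/f\rangle$ is strictly decreasing. For the other factor, let a dot denote $-\partial/\partial\nu$. Since $\langle q^2\rangle\le d$, the logarithmic derivative of that factor is
$$\frac{2\dot d}d-\frac{2\dot d-2\langle q\dot q\rangle}{2d-\langle q^2\rangle}\ge0 .$$

Let $\nu(t)$ be the unique solution of
$$\Psi_t(\nu)=\min\{\mu(t),\sigma^2(t)\}. \tag{4.1}$$
With $q$ and $d$ evaluated at $\nu(t)$, define
$$\tau^2=\frac{2\mu}{d^3},\qquad a^2=\frac{d\tau^2}2,\qquad \rho^2=\big\langle(1-q)^2(f_e+a^2f)\big\rangle. \tag{4.2}$$
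All these functions are continuous in $t$. Where $\mu\ge\sigma^2$, we have $\nu=0$, $d=1$, $a^2=\mu$ and $\rho=0$. Rearranging (4.1) shows that, for every $t$,
$$\big\langle q^2(f_e/f+a^2)\big\rangle=d^2\tau^2-\Delta^2. \tag{4.3}$$

### 4.3 Phase transition and limiting distribution

For a solution $\hat\theta$, let $\hat H_i$ be the empirical distribution function of the $p$ numbers
$$\frac{n^{1/3}\{\hat\theta_{ik}-m_k(t_i)\}}{\{4\tau^2(t_i)\,m_k'(t_i)\}^{1/3}},\qquad k=1,\dots,p .$$
Let $H$ be the distribution function of $\mathcal Z$.

**Theorem 4.1.** *Suppose (A1), (A2), (B1) and (B2) hold. Statements (i)–(iii) hold uniformly over all solutions over $\Theta_{\log n}$.*

*(i) The residuals satisfy*
$$\sup_{t\in[0,1]}\Big|\frac1n\sum_{t_i\le t}\hat r_i^2-\int_0^t\rho^2(s)\,ds\Big|\to_p0 .$$

*(ii) On $\mathcal U$, the errors have a Chernoff limit and Euclidean length $a$, in the sense that*
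$$\frac1n\sum_{t_i\in\mathcal U}\Big[\sup_x|\hat H_i(x)-H(x)|+\min\big\{1,\big||\hat\theta_i-m(t_i)|-a(t_i)\big|\big\}\Big]\to_p0 .$$

*(iii) For every compact $K\subset(0,1)$,*
$$\max_{t_i\in K}\{\mathrm{Err}_i(\log n)-\Delta(t_i)\}_+\to_p0 .$$

*(iv) Suppose $\mu>\sigma^2$ on $[0,1]$. Fix $k$ and a Lipschitz function $\gamma$ such that $|\gamma|<\Delta$ on $[0,1]$ and $m_k+\gamma$ is nondecreasing. With probability tending to one, all residuals are zero and some solution satisfies*
$$\max_i|\hat\theta_{ik}-m_k(t_i)-\gamma(t_i)|\le Cn^{-9/10}.$$

**Remark 4.1.** One may read $\mu(t)$ as the largest whitened noise variance that the monotone coefficients can absorb near time $t$. Displacing one coefficient by $\gamma$ adds $\gamma^2$ to that variance. This explains the band of half-width $\Delta$ in (iii) and (iv). The transition is local: exceeding the threshold during one period does not spoil consistency during another.

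The next result covers smaller dimensions.

**Proposition 4.1.** *Suppose (A1), (B1) and (B2) hold and $p=o(n^{2/3})$. Then $\max_{t_i\in K}\mathrm{Err}_i(\log n)\to_p0$ for every compact $K\subset(0,1)$.*

**Remark 4.2.** If $p/n^{2/3}\to\infty$, the conclusion of (iv) holds for every constant $\gamma$. To see this, keep $\lfloor Cn^{2/3}\rfloor$ coefficients free, with $C$ large, and fix the others at their true values. Then apply (iv) along subsequences on which (A2) holds.

## 5 Examples and consequences for inference

**Serially independent covariates.** Let $A=I$. Then $\sigma^2(t)$ is the local error variance, whatever the serial correlation of the errors. On $\mathcal U$, equations (4.1) and (4.2) become
$$d^3=\frac\mu{\sigma^2}(2-d),\qquad \tau^2=\sigma^2+a^2=\frac{\sigma^2}{1-d/2},\qquad \rho=(1-d)\tau .$$
For a constant variance and a common slope, $\mu/\sigma^2$ is the limit of $(p/p_c)^3$, with $p_c$ as in (1.2).

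Consider the intervals $\hat\theta_{ik}\pm c_\alpha\{4\tilde\tau^2(t_i)m_k'(t_i)/n\}^{1/3}$, where $\mathbb P(|\mathcal Z|\le c_\alpha)=1-\alpha$ and $\tilde\tau$ is continuous. By Theorem 4.1(ii), their average coverage across coefficients near $t\in\mathcal U$ tends to
$$\mathbb P\big\{|\mathcal Z|\le c_\alpha(\tilde\tau/\tau)^{2/3}\big\}.$$
Only $\tilde\tau=\tau$ gives the nominal level. Using the residual standard deviation $\rho$ shortens the intervals by the factor $(1-d)^{2/3}$. Table 2 shows that the effect is large well before the threshold.

**Table 2.** Limiting values for $A=I$, computed from (4.1) and (4.2).

| $p/p_c$ | $d$ | $\tau^2/\sigma^2$ | $\rho^2/\sigma^2$ | $(1-d)^{2/3}$ |
|---|---|---|---|---|
| 0.25 | 0.30 | 1.18 | 0.58 | 0.79 |
| 0.50 | 0.56 | 1.39 | 0.26 | 0.57 |
| 0.75 | 0.80 | 1.66 | 0.07 | 0.34 |
| $\uparrow1$ | 1 | 2 | 0 | 0 |

**Serially dependent covariates.** On $\mathcal U$ we have $\tau^2=2\langle q^2f_e/f\rangle/\{d(2d-\langle q^2\rangle)\}$. Hence
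$$\tau^2\to\frac{\langle ff_e\rangle}{\langle f\rangle^2}\quad\text{as }\mu\downarrow0,\qquad\qquad \tau^2\to2\langle f_e/f\rangle\quad\text{as }\mu\uparrow\sigma^2 .$$
The first limit is the sandwich long-run variance that appears in Theorem 5.1 of Luo and Wu (2023). The second can be much smaller.

Let the covariates and errors be AR(1) with coefficient $\varphi$ and unit innovation variance. The two limits are then $(1+\varphi^2)/(1-\varphi^2)$ and $2$, which equal $9.53$ and $2$ when $\varphi=0.9$. Whenever $\varphi^2>1/3$, a typical coefficient is estimated more accurately just below the threshold than at a small fraction of it.

## 6 Discussion and future work

We have located two thresholds for monotone least squares in model (1.1) and described the estimator on both sides of the second. These thresholds belong to the least squares criterion and are not lower bounds for all estimators.

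Several questions remain open. Our proofs use Gaussian covariates that are independent across $k$, and the model has no intercept. The Chernoff limit concerns the empirical distribution across coefficients, and we do not prove a limit law for a specified coefficient at a specified time. The uniform consistency in Theorem 4.1(iii) comes without a rate. Simultaneous confidence bands centred at $\hat\theta$ would need both refinements.

---

# Supplement

## A Proofs

Section A.1 proves the main results using lemmas from Sections A.2–A.4. An event is *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$.

### A.1 Proofs of main results

#### A.1.1 Proof of Theorem 3.1

*Proof of (i).* If $x_i$ has entries of both signs, then $x_i^\top v$ takes every real value as $v$ ranges over vectors whose entries all exceed any given number. So any monotone sequence on $[i_-,i_+]$ can be extended outwards, one step at a time, to fit all remaining observations exactly. The steps can be arbitrarily large in every coordinate. If $[i_-,i_+]$ is empty, start the construction from the zero vector at time $0$. This proves (i). It also shows that every solution minimizes the criterion restricted to $[i_-,i_+]$.

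*Proof of (ii).* We may assume $p\le2\log_2n$, since otherwise the probability of a one-signed observation tends to zero. We may also assume $i_+-i_-\ge2\epsilon n$. With probability tending to one, $|e_i|\le\log n$ and $n^{-2}\le|x_{ik}|\le\log n$ for all $i,k$, and for all intervals $I$ and all $k,l$,
$$\Big|\sum_{i\in I}(x_{ik}x_{il}-1_{k=l})\Big|\le|I|^{1/2}\log^2n,\qquad\Big|\sum_{i\in I}x_{ik}e_i\Big|\le n^{1/2}\log^2n .$$

Take any solution. Put $g_i=\hat\theta_i-m(t_i)$ and $\Gamma^2=\sum_{i=i_-}^{i_+}(x_i^\top g_i)^2$. Optimality gives
$$\Gamma^2\le2\sum_{i=i_-}^{i_+}e_i\,x_i^\top g_i,$$
so $\Gamma\le2n^{1/2}\log n$.

Let $S_r=\max\{|g_i|_\infty:i_-+r\le i\le i_+-r\}$. On this range each coordinate of $g$ has total variation at most $C(1+S_r)$. For an interval $I$ in the range, compare $\sum_Ig_{ik}$ with $\sum_Ix_{ik}\,x_i^\top g_i$ by summation by parts. This gives
$$\Big|\sum_{i\in I}g_{ik}\Big|\le C|I|^{1/2}(1+\Gamma+S_r)\log^3n .$$
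By monotonicity, $g_{ik}$ lies between the averages of $g_{\cdot k}$ over $[i-\ell,i]$ and $[i,i+\ell]$, up to an error $L\ell/n$. Therefore
$$S_{r+\ell}\le L\ell/n+C\ell^{-1/2}(1+\Gamma+S_r)\log^3n. \tag{A.1}$$
With $\ell=\lceil n^{1/2}\rceil$, this yields $S_{r+\ell}\le\frac12n^{1/3}+n^{-1/5}S_r$. Hence $S_{20\ell}\le n^{1/3}+n^{-4}S_0$.

Every entry of $g_{i_+}$ is at least $-S_{20\ell}-L$. Also, $x_{i_+}$ is one-signed and $|x_{i_+}^\top g_{i_+}|\le\Gamma$. So every entry of $g_{i_+}$ is at most $n^2\{\Gamma+p(S_{20\ell}+L)\log n\}$. The symmetric bound holds at $i_-$. Monotonicity then gives $S_0\le n^3(1+S_{20\ell})$, and hence $S_{20\ell}\le2n^{1/3}$.

Now return to the optimality inequality. Use the Cauchy–Schwarz inequality on the $20\ell$ indices at each end, and summation by parts on the rest. We obtain
$$\Gamma^2\le C\Gamma n^{1/4}\log n+Cn^{5/6}\log^3n,$$
so $\Gamma\le n^{3/7}$. Finally, apply (A.1) with $r=20\ell$ and with $\lceil n^{9/10}\rceil$ in place of $\ell$. Its right side tends to zero, which proves (ii).

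*Proof of (iii).* The observations are one-signed independently, each with probability $2^{1-p}$. Thus $\mathbb P(i_-\le ns,\ i_+\ge ns')\to(1-e^{-\kappa s})(1-e^{-\kappa(1-s')})$ for $0<s\le s'<1$. Combine this with (i) and (ii). ∎

#### A.1.2 Reduction to blocks

Let $N=\lfloor n^{9/10}\rfloor$ and $B=n/N$. Block $b$ is $\{i:(b-1)/N<t_i\le b/N\}$, and $b(i)$ is the block containing $i$. For $w\in\mathbb R^n$, let $w_b$ be its restriction to block $b$, and put
$$[w,w']_b=B^{-1}w_b^\top w_b',\qquad\|w\|_b^2=[w,w]_b,\qquad\operatorname{av}=N^{-1}\textstyle\sum_{b=1}^N .$$
In a formula for block $b$, functions of $t$ are evaluated at $b/N$. On $\mathbb R^n$ they act as diagonal matrices.

Let $\mathcal G$ be the set of $g=(g_1,\dots,g_N)\in(\mathbb R^p)^N$ for which $m(b/N)+g_b$ is nondecreasing in $b$, with entries bounded by $\log n$. Let $\mathcal G_0\subset\mathcal G$ be the subset on which consecutive values of $m(b/N)+g_b$ differ by at most $n^{-1/5}$ in $\ell_1$. Both sets are compact and convex. Write $\mathbf G_b$ for the rows of $\mathbf G$ in block $b$, and $\mathbf G[g]\in\mathbb R^n$ for the vector with blocks $\mathbf G_bg_b$.

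Define
$$\tilde e=A^{-1}e,\qquad F(w)=n^{-1}|A(\tilde e-w)|^2,\qquad W(\theta)=A^{-1}\big(x_i^\top\{\theta_i-m(t_i)\}\big)_{i\le n}.$$
The residual vector of $\theta$ is $A\{\tilde e-W(\theta)\}$, so least squares minimizes $F(W(\theta))$.

Let $\bar\theta_b$ be the value of $\theta$ at the last index of block $b$, and set $g_b(\theta)=\bar\theta_b-m(b/N)$. On the overwhelming event $\max|\mathbf G_{ik}|\le\log n$, the $i$th entry of $A\{W(\theta)-\mathbf G[g(\theta)]\}$ is bounded by
$$\log n\sum_j|A_{ij}|\big\{|\theta_i-\bar\theta_{b(j)}|_1+|m(t_i)-m(b(j)/N)|_1\big\}.$$
Each coordinate of $\theta\in\Theta_{\log n}$ has total variation at most $2\log n$. The decay of $A$ and $A^{-1}$ therefore gives
$$|W(\theta)-\mathbf G[g(\theta)]|_1\le CBp\log^2n\le n^{4/5}\quad\text{for all }\theta\in\Theta_{\log n}. \tag{A.2}$$
If $\theta$ is constant on blocks and $g(\theta)\in\mathcal G_0$, the same bound gives
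$$|W(\theta)-\mathbf G[g(\theta)]|_\infty\le Cn^{-1/5}\log n. \tag{A.3}$$

We next construct the solution of the comparison problem. Take independent $\xi\sim N(0,I_n)$ and $h_b\sim N(0,I_p)$, $b\in\mathbb Z$, independent of the data, and put $z_b=B^{-1/2}h_b$. Extend each $m_k$ beyond $[0,1]$ by its tangent lines. By mollification, choose functions $\tau_n:\mathbb R\to[c,C]$ with Lipschitz constants $O(\log n)$ that converge to $\tau$ uniformly on $[0,1]$. Set
$$Y_b=m(b/N)+\tau_n(b/N)z_b,\qquad b\in\mathbb Z .$$

For each $k$, let $\theta^*_{bk}$ be the slope on $[b-1,b]$ of the greatest convex minorant of the partial sums of $Y_{\cdot k}$. Thus $\theta^*_{\cdot k}$ is the isotonic regression of $Y_{\cdot k}$. Let $D_{bk}$ be the partial sum minus the minorant at $b$, and put $g_b^*=\theta_b^*-m(b/N)$. Then
$$\tau_nz_b-g_b^*=D_b-D_{b-1},\qquad D_b\ge0,\qquad D_b^\top(\theta^*_{b+1}-\theta^*_b)=0. \tag{A.4}$$

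By Lemma A.4, the following hold with probability tending to one, uniformly in $0\le b\le N$:
$$\begin{gathered}|g_b^*|^2=a^2+o(1),\qquad\tau\,z_b^\top g_b^*=2a^2+o(1),\qquad|g_b^*|_\infty\le n^{-1/3}\log n,\\ |D_b|\le CNn^{-1/3}\log^3n,\qquad|\theta^*_{b+1}-\theta^*_b|_1\le\tfrac12n^{-1/5}.\end{gathered} \tag{A.5}$$
In the same sense,
$$\sup_x\Big|\frac1p\sum_k1\big\{g^*_{bk}\le x(4\tau^2m_k'/n)^{1/3}\big\}-H(x)\Big|=o(1). \tag{A.6}$$

Let $Q$ be a locally Toeplitz matrix with symbol $q$, and define
$$\delta=Q(\tilde e-a\xi),\qquad w^*=a\xi+\delta .$$
Then $\tilde e-w^*=(I-Q)(\tilde e-a\xi)$. Use Lemma A.5, identity (4.3), and the relation $f(1-q)=\nu q$. Again uniformly in $b$, we obtain
$$\begin{gathered}\|\xi\|_b^2=1+o(1),\qquad\|\tilde e\|_b^2=\sigma^2+o(1),\qquad[\tilde e,\xi]_b=o(1),\\ [\delta,\xi]_b=-ad+o(1),\qquad\|\delta\|_b^2=d^2\tau^2-\Delta^2+o(1),\\ \|A(\tilde e-w^*)\|_b^2=\rho^2+o(1),\qquad\|A^\top A(\tilde e-w^*)-\nu\delta\|_b=o(1).\end{gathered} \tag{A.7}$$
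In (A.5)–(A.7), all the $o(1)$ terms can be bounded by one deterministic null sequence.

The next lemma is deterministic. It identifies every nearly optimal point of the comparison problem.

**Lemma A.1.** *Consider a sequence of realizations satisfying (A.4)–(A.7). Suppose $g\in\mathcal G$ and $w\in\mathbb R^n$ satisfy $F(w)\le\int_0^1\rho^2+o(1)$ and*
$$\operatorname{av}\Big(\big\|w-|g_b|\xi\big\|_b-z_b^\top g_b-B^{-1/2}|g_b|\log n\Big)_+\to0. \tag{A.8}$$
*Then:*

*(a) $n^{-1}|w-w^*|^2\to0$;*

*(b) $\operatorname{av}\,1\{b/N\in\mathcal U\}\min(1,|g_b-g_b^*|)\to0$;*

*(c) $\max_{b/N\in K}(|g_b|_\infty-\Delta)_+\to0$ for every compact $K\subset(0,1)$.*

*Proof.* Since $F(w)=O(1)$, we have $\operatorname{av}\|w\|_b^2=O(1)$.

**Step 1: a localized inequality.** Let $\varphi\ge0$ be Lipschitz with compact support in $(0,1)$, and put $\omega=\varphi^2$ and $v_b=g_b-g_b^*$. By (A.4) and monotonicity, $D_b^\top(v_{b+1}-v_b)\ge0$. Summation by parts gives
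$$\sum_b\omega_b(\tau_nz_b-g_b^*)^\top v_b\le-\sum_b(\omega_{b+1}-\omega_b)D_b^\top v_{b+1}.$$
We bound the right side using (A.5) and the three inequalities
$$|\omega_{b+1}-\omega_b|\le CN^{-1}(\varphi_{b+1}+N^{-1}),\qquad\varphi\le n^{1/6}\omega+n^{-1/6},\qquad|v_b|\le Cn^{1/3}\log n .$$
After division by $N$, it is at most $o(1)(1+\operatorname{av}\omega|g_b|)$.

Define
$$\Xi_b=\tau\big\|w-|g_b|\xi\big\|_b-g_b^{*\top}g_b-a^2 .$$
Combining the last bound with (A.8) and (A.5) gives $\operatorname{av}\omega\,\Xi_b\le o(1)(1+\operatorname{av}\omega|g_b|)$.

Since $a\le\tau/\sqrt2$, we also have $\Xi_b\ge c|g_b|-C\|w\|_b-C$. Hence $\operatorname{av}\omega|g_b|=O(1)$. It follows that terms of size $o(1)(1+|g_b|+\|w\|_b)$ are negligible in averages over compact subsets of $(0,1)$. We write $o_*$ for such terms. By uniform approximation of $\omega$,
$$\limsup\operatorname{av}\omega\,\Xi_b\le0\quad\text{for all continuous }\omega\ge0\text{ with compact support in }(0,1). \tag{A.9}$$

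**Step 2: proof of (a).** We have
$$[\delta,w-w^*]_b=[\delta,w-|g_b|\xi]_b+(|g_b|-a)[\delta,\xi]_b-\|\delta\|_b^2+o(1).$$
Where $\nu>0$, we have $\Delta=0$. There the Cauchy–Schwarz inequality, (A.7) and $d\tau^2=2a^2$ give
$$[\delta,w-w^*]_b\le d\Big\{\tau\big\|w-|g_b|\xi\big\|_b-a|g_b|-a^2\Big\}+o_*\le d\,\Xi_b+o_* .$$
Apply (A.9) with $\omega=\nu d\psi$, where $0\le\psi\le1$ is a continuous cutoff equal to one on $[\epsilon,1-\epsilon]$. Removing $\psi$ changes the average of $\nu\psi[\delta,w-w^*]_b$ by $O(\epsilon^{1/2})$. Therefore
$$\limsup\operatorname{av}\nu[\delta,w-w^*]_b\le0 .$$
Expanding $F$ about $w^*$ and using the last line of (A.7),
$$F(w)=\int_0^1\rho^2-2\operatorname{av}\nu[\delta,w-w^*]_b+n^{-1}|A(w-w^*)|^2+o(1).$$
The operator norm of $A^{-1}$ is bounded, so (a) follows.

**Step 3: proof of (b).** By (A.7), $\tau^2\|w^*-r\xi\|_b^2=P_t(r)+o(1)(1+r^2)$ at $t=b/N$, where
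$$P_t(r)=(a^2+ar)^2+(\tau^2-a^2)(r-a)^2-\tau^2\Delta^2 .$$
In view of (a), inequality (A.9) becomes
$$\limsup\operatorname{av}\omega\Big\{\sqrt{P_t(|g_b|)}-g_b^{*\top}g_b-a^2\Big\}\le0. \tag{A.10}$$
On $\mathcal U$, the expression in braces equals, up to $o_*$,
$$\Big\{\sqrt{P_t(|g_b|)}-a^2-a|g_b|\Big\}+\Big\{|g_b^*||g_b|-g_b^{*\top}g_b\Big\}.$$
Both terms are nonnegative. The first vanishes only at $|g_b|=a$ and grows linearly at infinity. So $|g_b|-a$ and the second term both tend to zero, outside a vanishing fraction of the blocks in $\mathcal U$. Since
$$|g_b-g_b^*|^2=(|g_b|-|g_b^*|)^2+2\big(|g_b^*||g_b|-g_b^{*\top}g_b\big),$$
this proves (b).

**Step 4: proof of (c).** Suppose $|g_{bk}|\ge s$ for some $k$. Since $|g^*_{bk}g_{bk}|=o(1)$,
$$g_b^{*\top}g_b\le a\sqrt{|g_b|^2-s^2}+o_* .$$
The expression in braces in (A.10) is then at least $J(t,s)+o_*$, where
$$J(t,s)=\min_{r\ge s}\Big\{\sqrt{P_t(r)}-a\sqrt{r^2-s^2}-a^2\Big\}.$$
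Because $\tau>a$, the minimum is attained and $J$ is continuous.

We claim that $J(t,s)>0$ whenever $s>\Delta(t)$. On $\mathcal U$, this follows from $\sqrt{P_t(r)}\ge a^2+ar$. Off $\mathcal U$, we have $a^2=\mu$ and
$$\sqrt{P_t(r)}=a\sqrt{2(\sigma^2+r^2)}\ge a\sqrt{\sigma^2+s^2}+a\sqrt{r^2-s^2}.$$
Hence $J(t,s)\ge a(\sqrt{\sigma^2+s^2}-\sqrt\mu)>0$.

If (c) fails, then along a subsequence there are indices $k$ and blocks $b$, with $b/N\to t_0\in K$, such that $|g_{bk}|\ge\Delta(t_0)+2\epsilon$. By monotonicity and (A1), $|g_{\cdot k}|\ge\Delta(t_0)+\epsilon$ on a fixed interval on one side of $t_0$, along a further subsequence. Choosing $\omega$ supported in that interval and close to $t_0$ contradicts (A.10). ∎

#### A.1.3 Proof of Theorem 4.1

Each use of Lemma A.2 below is conditional on $e$.

**Step 1: an upper bound on the criterion.** Fix $\epsilon\in(0,1)$ and put $w_b=|g_b^*|\xi_b+(1-\epsilon)\delta_b$. By (A.5) and (A.7), with probability tending to one, $g^*\in\mathcal G_0$ and $F(w)\le\int\rho^2+C\epsilon$. Moreover, $z_b^\top g_b^*=d\tau+o(1)$ and $\|\delta\|_b\le d\tau+o(1)$. So $(g^*,w)$ satisfies condition (A.12) below.

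Apply Lemma A.2(b) to the compact convex set $\mathcal G_0\times\{w:F(w)\le\int\rho^2+C\epsilon\}$. By the separation theorem, with probability tending to one this set contains a point of the form $(g,\mathbf G[g])$. Now use (A.3) and let $\epsilon\downarrow0$. There is a deterministic $\epsilon_n\to0$ such that, with probability tending to one,
$$\min_{\theta\in\Theta_{\log n}}F(W(\theta))\le\int_0^1\rho^2+\epsilon_n .$$

**Step 2: proof of (i)–(iii).** Fix $\epsilon>0$ and $K$. Call $(\theta,w)\in\Theta_{\log n}\times\mathbb R^n$ *bad* if both of the following hold:

- $F(w)\le\int\rho^2+\epsilon_n$;
- one of the quantities in (i)–(iii), computed from $\theta$ and the residual vector $A(\tilde e-w)$, exceeds $\epsilon$.

Let $\mathcal S$ be the closure of
$$\big\{(g(\theta),w'):(\theta,w)\text{ is bad},\ |w'-w|_1\le n^{4/5}\big\}.$$
This set is compact and depends on the data only through $e$.

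By Step 1 and (A.2), apart from an event of vanishing probability, a solution violating (i)–(iii) by more than $\epsilon$ produces a point $(g,\mathbf G[g])\in\mathcal S$. By Lemma A.2(a), it suffices to show that, with probability tending to one, no point of $\mathcal S$ satisfies (A.11).

Suppose that such points exist for infinitely many $n$, at realizations satisfying (A.4)–(A.7). Then there are bad pairs $(\theta,w)$ for which $(g(\theta),w)$ satisfies (A.8), because
$$\operatorname{av}\|w'-w\|_b\le n^{4/5}N^{-1}B^{-1/2}\to0 .$$
Lemma A.1 therefore applies to these pairs.

Part (a) and (A.7) show that the quantity in (i) tends to zero. For (ii), note that
$$\frac1n\sum_i|\theta_i-m(t_i)-g_{b(i)}(\theta)|\le\frac{CBp\log n}n\to0 .$$
Thus part (b) gives $|\theta_i-m(t_i)-g^*_{b(i)}|\to0$ outside a vanishing fraction of the indices with $t_i\in\mathcal U$. Since $p\asymp n^{2/3}$, the coordinates of this difference, multiplied by $n^{1/3}$, tend to zero in empirical mean square. By (A.5), (A.6) and the continuity of $H$, the quantity in (ii) tends to zero.

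Finally, $\bar\theta_{b(i)-1}\le\theta_i\le\bar\theta_{b(i)}$. So part (c), applied to a slightly larger compact set, handles (iii). The pairs are therefore not bad for large $n$, a contradiction.

**Step 3: proof of (iv).** Let $\mathcal G_1=\{g\in\mathcal G_0:g_{bk}=\gamma(b/N)\text{ for all }b\}$. Replacing the $k$th coordinate of $g^*$ by $\gamma$ gives a point $g\in\mathcal G_1$. By (A.5) and (A.7), uniformly in $b$,
$$z_b^\top g_b=\sqrt{2\mu}+o(1),\qquad\big\|\tilde e-|g_b|\xi\big\|_b^2=\sigma^2+\mu+\gamma^2+o(1).$$
Since $\sigma^2+\gamma^2<\mu$ on $[0,1]$, the pair $(g,\tilde e)$ satisfies (A.12). Lemma A.2(b) shows that, with probability tending to one,
$$\max_{g\in\mathcal G_1}u^\top(\mathbf G[g]-\tilde e)\ge\sum_b|u_b|\quad\text{for all }u\in\mathbb R^n .$$

Let $\theta(g)$ be the sequence equal to $m(b/N)+g_b$ on block $b$. By (A.3), every block of $W(\theta(g))-\mathbf G[g]$ has Euclidean norm at most one. Thus
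$$\max_{g\in\mathcal G_1}u^\top\{W(\theta(g))-\tilde e\}\ge0\quad\text{for all }u .$$
The map $g\mapsto W(\theta(g))$ is affine, so its image is compact and convex. By separation, it contains $\tilde e$. The corresponding $\theta(g)$ has zero residuals, and its $k$th coordinate is within $C/N$ of $m_k+\gamma$. ∎

#### A.1.4 Proof of Proposition 4.1

Use the same construction with $\tau_n=\tau=1$. By Lemma A.4, (A.5) holds with $a=0$. Every solution satisfies $F(W(\hat\theta))\le F(0)$, so consider $g\in\mathcal G$ and $w$ satisfying $F(w)\le F(0)$ and (A.8).

Step 1 of Lemma A.1 gives $\operatorname{av}\omega|g_b|=O(1)$ and $\operatorname{av}\omega\|w-|g_b|\xi\|_b\to0$. Lemma A.5 gives $[A^\top e,\xi]_b=o(1)$ and $\|A^\top e\|_b=O(1)$ uniformly in $b$. Removing a cutoff as before, we get $e^\top Aw=o(n)$.

The inequality $F(w)\le F(0)$ reads $|Aw|^2\le2e^\top Aw$. So $|w|^2=o(n)$, and hence $\operatorname{av}\omega|g_b|\to0$. Monotonicity and (A1) now give $\max_{b/N\in K}|g_b|_\infty\to0$. Step 2 of Section A.1.3, with $F(0)$ in place of $\int\rho^2+\epsilon_n$, transfers this conclusion to all solutions. ∎

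### A.2 A lemma of Gaussian comparison

We use the following form of Gordon's (1985) inequality. Let $X$ and $X'$ be centred Gaussian processes with continuous paths on a product $S\times T$ of compact sets. Suppose
$$\mathbb EX(s,t)X(\bar s,\bar t)\ge\mathbb EX'(s,t)X'(\bar s,\bar t)$$
everywhere, with equality when $s=\bar s$. Then, for every continuous $\psi$, $\min_s\max_t(X+\psi)$ is stochastically at least as large as $\min_s\max_t(X'+\psi)$.

**Lemma A.2.** *Let $\mathcal S\subset(\mathbb R^p)^N\times\mathbb R^n$ be compact and deterministic. The $o(1)$ terms below do not depend on $\mathcal S$.*

*(a) The probability that $\mathbf G[g]=w$ for some $(g,w)\in\mathcal S$ is at most $o(1)$ plus the probability that some $(g,w)\in\mathcal S$ satisfies*
$$\big|w_b-|g_b|\xi_b\big|\le h_b^\top g_b+|g_b|\log n\quad\text{for all }b. \tag{A.11}$$

*(b) The probability that $\max_{(g,w)\in\mathcal S}u^\top(\mathbf G[g]-w)\ge\sum_b|u_b|$ for all $u\in\mathbb R^n$ is at least $-o(1)$ plus the probability that some $(g,w)\in\mathcal S$ satisfies*
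$$\big|w_b-|g_b|\xi_b\big|\le h_b^\top g_b-|g_b|\log n-1\quad\text{for all }b. \tag{A.12}$$

*Proof.* We may assume that $\mathcal S$ is nonempty. Take further independent $N(0,1)$ variables $\zeta_b$. For $(g,w)\in\mathcal S$ and $|u|=1$, define
$$X=\sum_b\big(u_b^\top\mathbf G_bg_b+\zeta_b|u_b||g_b|\big),\qquad X_\pm=\sum_b\big(|g_b|\,\xi_b^\top u_b\pm|u_b|\,h_b^\top g_b\big),$$
and $\psi=-u^\top w-\log n\sum_b|u_b||g_b|$. The covariance of $X$ minus that of $X_\pm$ is
$$\sum_b\big(|u_b||\bar u_b|-u_b^\top\bar u_b\big)\big(|g_b||\bar g_b|-g_b^\top\bar g_b\big).$$
This is nonnegative, and it vanishes if $g=\bar g$ or $u=\bar u$. So Gordon's inequality applies with the minimum taken over either variable. On the event $\max_b\zeta_b\le\log n$, whose probability tends to one,
$$X+\psi\le u^\top(\mathbf G[g]-w).$$

For (a), if no point satisfies (A.11), then $\min_{\mathcal S}\max_u(X_-+\psi)>0$ by compactness. The event $\min_{\mathcal S}\max_u(X+\psi)>0$ is at least as likely. By the last display, it excludes $\mathbf G[g]=w$.

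For (b), if some point satisfies (A.12), then $\min_u\max_{\mathcal S}(X_++\psi-\sum_b|u_b|)\ge0$. The same event with $X$ in place of $X_+$ is at least as likely, and the last display completes the proof. ∎

### A.3 Lemmas of isotonic regression

We first record a tail bound. Suppose a sequence has nondecreasing means with increments at most $\beta$, and independent Gaussian errors with variances at most $s^2$. The max–min formula bounds the isotonic fit at $0$ by the largest average over intervals $[i,J]$ with $i\le0$, and there is a symmetric lower bound. The exponential maximal inequality then shows that the error $g_0$ at $0$ satisfies
$$\mathbb P(|g_0|>\beta J+x)\le2\exp\{-Jx^2/(2s^2)\},\qquad J\ge1. \tag{A.13}$$

Consider the stationary model $Y_j=\beta j+Z_j$, $j\in\mathbb Z$, with i.i.d. $N(0,1)$ errors and $\beta>0$. Let $\theta^\beta$ be its isotonic regression, let $g_j^\beta=\theta_j^\beta-\beta j$, and let $\ell^\beta$ be the size of the level set containing $0$.

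**Lemma A.3.** *We have $\mathbb E(\theta_1^\beta-\theta_0^\beta)=\beta$. As $\beta\to0$,*
$$(4\beta)^{-1/3}g_0^\beta\Rightarrow\mathcal Z,\qquad\mathbb E(g_0^\beta)^2\sim c_0(4\beta)^{2/3},\qquad\mathbb E(1/\ell^\beta)\sim2c_0(4\beta)^{2/3}.$$

*Proof.* The first claim follows from the stationarity of $g^\beta$.

The weak limit is the classical one. Almost surely, $g_0^\beta\le x$ exactly when the minimizer over integers $j$ of $\beta j(j+1)/2+\mathbb W(j)-xj$ is nonnegative. Put $j=(2/\beta)^{2/3}s$ and $x=(4\beta)^{1/3}y$. The rescaled minimizer converges in law to that of $s^2-2ys+\mathbb W(s)$, which is distributed as $y+\mathcal Z$. The second moment converges by (A.13) with $J=\lceil\beta^{-2/3}\rceil$.

For the last claim, the derivative of $\theta_0^\beta$ in $Z_0$ is $1/\ell^\beta$ almost surely. Stein's identity gives $\mathbb E(1/\ell^\beta)=\mathbb EZ_0g_0^\beta$, as in Meyer and Woodroofe (2000).

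Let $D_j^\beta\ge0$ be the gap between the partial sums and their minorant. By (A.13), the level sets have exponentially decaying length, so $D_0^\beta$ has all moments. Construct the fits for all slopes from the same errors. For any $\beta'>0$, stationarity gives
$$\mathbb E(Z_0-g_0^\beta)g_0^{\beta'}=\mathbb E(D_0^\beta-D_{-1}^\beta)g_0^{\beta'}=\mathbb ED_0^\beta(g_0^{\beta'}-g_1^{\beta'})\le\beta'\,\mathbb ED_0^\beta,$$
with equality when $\beta'=\beta$.

Define $V(\beta)=\mathbb E\{2Z_0g_0^\beta-(g_0^\beta)^2\}$. Since $2Zg'-g'^2\le2(Z-g)g'+g^2$,
$$V(\beta')\le2\beta'\,\mathbb ED_0^\beta+\mathbb E(g_0^\beta)^2,$$
again with equality when $\beta'=\beta$. So $V$ is concave, and $V-\beta V'=\mathbb E(g_0^\beta)^2$ almost everywhere. Integrating,
$$\frac{V(\beta)}\beta=V(1)+\int_\beta^1\frac{\mathbb E(g_0^s)^2}{s^2}\,ds\sim\frac{3c_0(4\beta)^{2/3}}\beta .$$
Finally, $\mathbb EZ_0g_0^\beta=\frac12\{V(\beta)+\mathbb E(g_0^\beta)^2\}\sim2c_0(4\beta)^{2/3}$. ∎

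**Lemma A.4.** *Under (A1) and (A2), statements (A.5) and (A.6) hold. Under (A1) with $p=o(n^{2/3})$ and $\tau_n=\tau=1$, statement (A.5) holds with $a=0$.*

*Proof.* Apply (A.13) with $J=\lceil Nn^{-1/3}\rceil$. This gives
$$\mathbb P(|g^*_{bk}|>xn^{-1/3})\le Ce^{-cx^2}.$$
So $|g^*_{bk}|\le n^{-1/3}\log n$ for all $k$ and $|b|\le2N$, with overwhelming probability. Since $m_k'\ge1/L$, all level sets meeting $[0,N+1]$ then have size $o(J_1)$, where $J_1=\lceil Nn^{-1/3}\log^2n\rceil$.

By (A.4), $D_{bk}$ is a sum of at most $J_1$ consecutive terms $\tau_nz_{jk}-g^*_{jk}$. Thus, with overwhelming probability,
$$D_{bk}\le C\{(J_1/B)^{1/2}+J_1n^{-1/3}\}\log n\le CNn^{-2/3}\log^3n .$$
This gives the bound on $|D_b|$.

Fix $b$ and $k$. Between two vertices of a greatest convex minorant, the minorant is unchanged when the data are restricted to an interval containing both. So, with overwhelming probability, the level sets containing $b$ and $b+1$ and their fitted values can be computed from the window $|j-b|\le J_1$.

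On this window, compare $Y_{\cdot k}$ with the model
$$m_k(b/N)+\frac{\tau_n(b/N)}{\sqrt B}\{\beta(j-b)+Z_j\},\qquad\beta=\frac{m_k'(b/N)\sqrt B}{\tau_n(b/N)N},$$
to which the same localization applies. The means differ by $O(n^{-2/3}\log^4n)$, and the ratios of the standard deviations are $1+O(n^{-1/3}\log^3n)$. Under either law, the log-likelihood ratio is a quadratic polynomial in independent Gaussian variables, with second moment $O(B^{-1}\log^Cn)$. It is therefore at most $n^{-1/40}$ in absolute value, with overwhelming probability under both laws.

Consequently, the expectations of any nonnegative, polynomially bounded function of the window agree up to a factor $1+o(1)$ and an additive error $O(n^{-10})$. The tail bound above lets us truncate the functions we need.

Write $\ell_{bk}$ for the size of the level set containing $b$, and put $s_{bk}=(4\tau^2m_k'/n)^{1/3}$. Lemma A.3 and Stein's identity now give, uniformly in $b$ and $k$,
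$$g^*_{bk}/s_{bk}\Rightarrow\mathcal Z,\qquad\mathbb E(g^*_{bk})^2\sim c_0s_{bk}^2,\qquad\mathbb E(\theta^*_{b+1,k}-\theta^*_{bk})\le C/N,$$
$$\tau_n\,\mathbb Ez_{bk}g^*_{bk}=\tau_n^2B^{-1}\,\mathbb E(1/\ell_{bk})\sim2c_0s_{bk}^2 .$$
Under (A2), $c_0\sum_ks_{bk}^2$ converges uniformly to $(\mu/4)^{1/3}\tau^{4/3}$, which equals $a^2$ by (4.2). If $p=o(n^{2/3})$, it converges to zero.

It remains to sum over the independent coordinates $k$. After truncation, $(g^*_{bk})^2\le n^{-2/3}\log^2n$ and $|z_{bk}g^*_{bk}|\le B^{-1/2}n^{-1/3}\log^2n$. Hoeffding's inequality and a union bound over $b$ give the first two claims in (A.5). Applied to indicators at a finite grid of quantiles of $H$, they give (A.6).

Finally, the truncated increments lie in $[0,Cn^{-1/3}\log n]$, and their total mean is at most $Cp/N=O(n^{-7/30})$. Bernstein's inequality gives the last claim in (A.5). ∎

### A.4 An auxiliary lemma

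**Lemma A.5.** *(a) Sums, products and transposes of locally Toeplitz matrices are locally Toeplitz. Their symbols are the sums, products and complex conjugates of the symbols. Under (B1), $A^{-1}$ is locally Toeplitz with symbol $1/\alpha$, and $f\ge c$. There is a locally Toeplitz matrix with symbol $q$.*

*(b) Let $v=T_1\eta+T_2\xi$ and $v'=T_1'\eta+T_2'\xi$, where the matrices are locally Toeplitz with symbols $\phi_1,\phi_2,\phi_1',\phi_2'$. Then*
$$\max_b\Big|[v,v']_b-\big\langle\phi_1\overline{\phi_1'}+\phi_2\overline{\phi_2'}\big\rangle(b/N)\Big|\to_p0 .$$

*Proof.* The claims about sums, products and transposes follow from geometric decay and dominated convergence.

Since $A^{-1}A=I$, any subsequential limit of the centred rows of $A^{-1}$, taken as in Definition 4.1, has a bounded Fourier series whose product with $\alpha(t,\cdot)$ is one. This identifies the limit and shows that $|\alpha|\ge c$.

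The functions $f(t,\cdot)$ extend analytically and boundedly to a common strip around the real axis. Hence so do the functions $q(t,\cdot)$, on a thinner strip. Their Fourier coefficients $q_j(t)$ are real and continuous, and they decay geometrically. Take $Q_{ij}=q_{i-j}(t_i)$.

For (b), the mean of $[v,v']_b$ converges uniformly to the stated limit by Parseval's identity. The variable $B[v,v']_b$ is a quadratic form in $(\eta,\xi)$ whose matrix has bounded operator norm and rank at most $B+1$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds its deviation from its mean by $B^{1/2}\log n$, with overwhelming probability. A union bound over $b$ completes the proof. ∎

## References

Akhtiamov, D., Bosch, D., Ghane, R., Varma, K. N. and Hassibi, B. (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* 34.

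Bodelet, J., La Vecchia, D., Lederer, J. and Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Chen, X. and He, Y. (2018). Inference of high-dimensional linear models with time-varying coefficients. *Statist. Sinica* 28.

Dhifallah, O. and Lu, Y. M. (2021). On the inherent regularization effects of noise injection during training. *Proc. ICML*.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

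Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16.

Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* 10.

Han, Q. (2023). Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. *Ann. Statist.* 51.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* 43.

Luo, T. and Wu, W. (2023). Simultaneous inference for monotone and smoothly time-varying functions under complex temporal dynamics. arXiv:2310.02177.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

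Stojnic, M. (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*.

Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* 9.

Zhou, Z. and Wu, W. B. (2010). Simultaneous inference of linear models with time varying coefficients. *J. R. Stat. Soc. Ser. B* 72.
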